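# Nearly Tight Limits on the Optimization of Network Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In Paskin and Guestrin's architecture for distributed inference, the nodes turn a spanning tree of their communication network into a junction tree and improve it by swapping edges. We determine how well this optimization can be done in the worst case, for networks of $n$ nodes with one variable each. It is NP-hard to tell whether some spanning tree has cliques of at most two variables, or every spanning tree has a separator of $n^{1-\varepsilon}$ variables and average separator size $\Omega(\log n)$. This holds even if the model is a forest whose adjacent variables are at most two hops apart in the network, and the resulting inapproximability bounds are nearly tight. If adjacent variables are one hop apart and the factors may be placed freely, a model of treewidth $w\ge1$ always admits cliques of size $O(w\log n)$, and some instances require this. Even in that case, edge swapping can stop at a tree with average separator size $\Omega(n/\log^4 n)$ when separators of size two are available.

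## 1 Introduction

The nodes of a sensor network often need to combine their measurements into posterior estimates without collecting them in one place. Paskin and Guestrin [1], in part with McFadden [2], developed an architecture for this task. The nodes choose a spanning tree of the communication network and enlarge their variable sets until the running intersection property holds. They then pass messages on the resulting **network junction tree**.

The choice of tree matters. Sum–product message passing builds a table on each clique and separator. The robust algorithm of [1] avoids large tables, but its communication still depends on the separators. The architecture therefore includes an optimizer, which replaces one tree edge at a time whenever this lowers the cost. In the experiment of [1], the optimizer came within a factor of two of the best tree found offline.

One might hope to explain this success by three properties:

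**Property 1 (Existence).** *If the model has small treewidth and interacting variables belong to neighboring nodes, some network junction tree has small cliques.*

**Property 2 (Tractability).** *A tree of nearly optimal cost can be found efficiently.*

**Property 3 (Sufficiency of swaps).** *A tree that no edge swap improves is nearly optimal.*

It is noted in [1] that exact optimization is NP-hard, because it includes centralized junction tree optimization. This leaves Property 2 open, since treewidth can be approximated within $O(\sqrt{\log w})$ [3].

In this paper, we show that Property 1 holds with a logarithmic loss that cannot be avoided, and that Properties 2 and 3 fail. The table summarizes the results on Property 2. The lower bounds (§3) are new. The upper bounds (§4) are short applications of known tools.

| Objective | NP-hard to approximate within | Achievable in polynomial time |
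|---|---|---|
| largest clique | $n^{1-\varepsilon}$ | $n$ |
| largest clique, geometric networks (§2) | $n^{1/2-\varepsilon}$ | $O(\sqrt n)$ |
| sum of $p$th powers of separator sizes, $p>1$ | $n^{p-1-\varepsilon}$ | $O(n^{p-1}\log n\log\log n)$ |
| sum of separator sizes | $\Omega(\log n)$ | $O(\log n\log\log n)$ |

The last lower bound also applies to Hu's optimum communication spanning tree problem [4], in which the tree must be a subgraph of a given graph. Low-stretch trees approximate that problem within $O(\log n\log\log n)$ [5, 6]. The strongest earlier lower bound we know of is APX-hardness; see [7].

Our reduction adapts the known hardness of partitioning a graph into two connected parts with prescribed members [8]. The new step is to put one such instance on every edge of an expander or a grid. This turns existential lower bounds for spanning trees, such as that of [9], into computational ones.

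For Property 1, Blanco et al. [10] showed that no bound in terms of treewidth alone is possible, already at treewidth two. We extend their recursive construction to obtain the optimal dependence on both $w$ and $n$. Our upper bound is close to Kolman's argument for spanning tree congestion [11]. Edge swapping is also a standard heuristic for minimizing average stretch [12], and our example for Property 3 (§5) applies to that problem as well.

## 2 The tree optimization problem

The **network** is a connected graph on $n$ nodes. We call its edges **links**, and each link $e$ has a cost $\ell_e>0$. A family of networks is **geometric** if the nodes are given positions in $\mathbb Z^2$, with a bounded number at each point, so that linked nodes are at distance at most one.

Node $i$ has a variable $X_i$. The prior is a product of factors, and the **Markov graph** joins two nodes when their variables occur in a common factor. A **placement** assigns each factor to a node. A node **holds** its own variable and the variables of its factors. If the Markov graph is a forest, the **child placement** roots each component and assigns each edge's factor to its lower endpoint. An instance is **$h$-hop** if the ends of every Markov edge are at most $h$ links apart.

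Fix a spanning tree $T$ of the network. Each variable is **carried** on the smallest subtree containing the nodes that hold it. The **clique** $\mathbf C_i$ is the set of variables carried at node $i$, and the **separator** $\mathbf S_e$ is the set carried on link $e$. The objectives are

$$
\operatorname{width}(T)=\max_i|\mathbf C_i|,
\qquad
\operatorname{cost}_\varphi(T)=\sum_{e\in T}\ell_e\,\varphi(|\mathbf S_e|).
$$

The second has the form used in [1, §5.2], with $\varphi$ giving the length of a message. We write $\operatorname{cost}_p$ when $\varphi(x)=x^p$. Thus $p=1$ charges one unit per variable, and $p=2$ corresponds to dense Gaussian messages.

The **route** of a pair of nodes is the path between them in $T$. Two facts hold for every placement.

**(F1)** *If the route of a Markov edge $uv$ uses a link $e$, then $\mathbf S_e$ contains $X_u$ or $X_v$.* A factor containing both variables lies on one side of $e$, and one of $u,v$ lies on the other.

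**(F2)** *If $u$ and $v$ lie in different components of $T-i$, then every Markov path from $u$ to $v$ has a variable in $\mathbf C_i$.* The subtrees carrying consecutive variables of the path intersect. Their union is therefore connected and contains $u$ and $v$, so it contains $i$.

## 3 Hardness of approximation

### 3.1 A gadget that splits only if a formula is satisfiable

Let $\Phi$ be a 3-CNF formula with $m$ clauses and $\nu$ Boolean variables. Its **core** is the following network.

- The **backbone** is a path from $a_0$ to $a_m$ that passes through $a_1,\dots,a_{m-1}$ in order.
- There are nodes $z_0,\dots,z_\nu$. Both $z_0$ and $z_\nu$ are linked to $a_0$.
- Each of the two literals $y$ of the $i$th Boolean variable has its own **literal path** from $z_{i-1}$ to $z_i$. This path has an interior node $o_{j,y}$ for every clause $j$ containing $y$.
- Each clause $j$ has a node $c_j$. Every $o_{j,y}$ is linked to $a_j$ and to $c_j$.

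The backbone and the literal paths may contain further nodes of degree two, and each literal path has at least one interior node. Let $\Lambda$ be the number of nodes in the core.

**Definition 1.** *The **gadget** between two **hubs** $u$ and $v$ consists of the core and two **arms**: a path of $\Lambda$ links from $u$ to $a_0$, and a path of $\Lambda$ links from $v$ to $z_0$. Its Markov edges are the links of the arms and of the backbone, the pairs $a_jc_j$, and the pair $z_0z_\nu$. Nodes that meet no Markov edge are called **free**.*

The gadget is two-hop. Its Markov edges form two disjoint trees, one containing each hub.

**Proposition 1.** *Suppose the gadget's nodes can be partitioned into sets $U\ni u$ and $V\ni v$, each connected by links, with no Markov edge between them. Then $\Phi$ is satisfiable.*

*Proof.* The Markov edges force the backbone and every $c_j$ into $U$, and force $z_0$ and $z_\nu$ into $V$. Take a simple path in $V$ from $z_0$ to $z_\nu$. It avoids the backbone and the clause nodes, so it traverses exactly one literal path for each Boolean variable. Make these literals false.

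Since $U$ is connected, each $c_j$ has a neighbor $o_{j,y}$ in $U$. The literal path of $y$ was not traversed, so $y$ is true. ∎

### 3.2 From gadgets to networks

Let $B$ be a connected **base graph** with $k$ vertices and maximum degree $\Delta$. We form the network $N(B,\Phi)$ by making each vertex a hub and replacing each edge with a gadget. All links have unit cost. The maximum degree is at most $\max(5,\Delta)$. The Markov graph is a forest, consisting of the free nodes and one tree for each hub.

If $g$ is an edge of a spanning tree $T_B$ of $B$, its **congestion** $\kappa(g)$ is the number of edges of $B$ joining the two components of $T_B-g$.

**Proposition 2.**

*(a) If $\Phi$ is satisfiable, then under the child placement $N(B,\Phi)$ has a spanning tree of width at most two whose separators have size at most one.*

*(b) If $\Phi$ is unsatisfiable, then for every placement and every spanning tree $T$ of $N(B,\Phi)$, there is a spanning tree $T_B$ of $B$ with the following property. For each $g\in T_B$, all $2\Lambda$ arm links of the gadget of $g$ belong to $T$ and have separators of size at least $\kappa(g)/\Delta$.*

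*Proof.* (a) Fix a satisfying assignment. In each gadget, select the arms, the backbone, and the path from $z_0$ to $z_\nu$ along the false literals. For each clause $j$, also select one path $a_j,o_{j,y},c_j$ with $y$ true.

The selected paths realize the Markov edges. Their interiors are disjoint and consist of free nodes, so together they form a forest. Extend it to a spanning tree.

Each link lies on the route of at most one Markov edge, so it carries at most one variable. A free node carries its own variable and at most one other. Any other node carries only its own variable and that of its Markov parent.

(b) Consider the part of $T$ inside one gadget. Each of its components must contain a hub, so there are one or two components. Call the gadget **closed** in the first case and **open** in the second. Because $T$ is connected and acyclic, the closed gadgets form a spanning tree $T_B$ of $B$. The route between the hubs of a closed gadget uses all of its arm links.

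By Proposition 1, every open gadget has a Markov edge joining its two components. The route of this edge goes to one hub, follows the closed gadgets along $T_B$, and returns through the other hub.

Now let $e$ be an arm link in the gadget of $g\in T_B$. Each of the $\kappa(g)-1$ open gadgets across the cut of $g$ supplies a Markov edge routed over $e$, and $e$ is itself a Markov edge. These $\kappa(g)$ edges lie in different gadgets, so no node meets more than $\Delta$ of them. By (F1), $|\mathbf S_e|\ge\kappa(g)/\Delta$. ∎

### 3.3 The lower bounds

We use three published results about base graphs.

- There are 3-regular graphs in which every set $A$ of at most half the vertices has $\Omega(|A|)$ outgoing edges. They can be built in polynomial time, with size within a constant factor of any target [13].
- In the grid $\{1,\dots,t\}^d$, every set $A$ of at most half the vertices has at least $|A|/t$ outgoing edges [14].
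- For every spanning tree of the square grid on $k$ vertices, the tree distances between adjacent vertices sum to $\Omega(k\log k)$ [9]. This sum equals $\sum_g\kappa(g)$.

**Proposition 3.** *There is a constant $\gamma>0$ such that, for every $\varepsilon>0$, it is NP-hard to distinguish the following cases.*

1. *Under the child placement, some spanning tree has width at most two and separators of size at most one.*
2. *Under every placement, every spanning tree has $\max_e|\mathbf S_e|\ge n^{1-\varepsilon}$ and $\sum_e|\mathbf S_e|\ge\gamma n\log n$.*

*This holds for two-hop instances with unit link costs, maximum degree five, and a Markov graph that is a forest. With $n^{1/2-\varepsilon}$ in place of $n^{1-\varepsilon}$, the network can also be required to be geometric.*

*Proof.* We reduce from 3-SAT, and may assume that $\varepsilon<1$ and that $\Phi$ is large. Choose a base graph with $\Delta\le4$ and $\Lambda^{2/\varepsilon}\le k=O(\Lambda^{2/\varepsilon})$. Then $n\le7k\Lambda$, so the reduction is polynomial and $k\ge(n/7)^{1-\varepsilon/2}$. Satisfiable formulas give case 1 by Proposition 2(a). Suppose that $\Phi$ is unsatisfiable.

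*General networks.* Let $B$ be a 3-regular expander. Root $T_B$ at a centroid, so that the subtree below each edge has at most $k/2$ vertices. The congestion of an edge is then at least a constant times the size of that subtree.

One child of the root has a subtree of at least $(k-1)/3$ vertices, so $\max_g\kappa(g)=\Omega(k)$. The subtree sizes add up to the sum of the depths of the vertices, which is $\Omega(k\log k)$ in a tree of bounded degree. Proposition 2(b) gives

$$
\max_e|\mathbf S_e|=\Omega(k),
\qquad
\sum_e|\mathbf S_e|=\Omega(\Lambda k\log k)=\Omega(n\log n).
$$

This is case 2.

*Geometric networks.* Let $B$ be a square grid. The centroid argument gives $\max_g\kappa(g)=\Omega(\sqrt k)$, and [9] gives $\sum_g\kappa(g)=\Omega(k\log k)$. It remains to lay out the network.

Start with a core of size $O(m+\nu)$ and divide it into groups. One group is $\{a_0,z_0,z_\nu\}$. For each clause $j$, one group contains $a_j$, $c_j$ and the nodes $o_{j,y}$. Every other node is a group by itself. Put the groups at consecutive points of the horizontal axis.

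Only backbone links and literal path links join different groups. Replace the $r$th such link by a lattice path that rises to height $r$, runs horizontally, and descends. The result is a core of polynomial size with a bounded number of nodes per point. We take $\Lambda$ to be its size.

Finally, space the hubs $2\Lambda$ apart. Translate each core so that $a_0$ is at the midpoint of its grid edge, and run the arms along that edge. A core stays within distance $\Lambda$ of its midpoint, so each point meets a bounded number of gadgets. ∎

In case 1, the optimal $\operatorname{cost}_p$ is less than $n$ for every $p\ge1$. All four lower bounds in the table follow, after rescaling $\varepsilon$.

Hu's problem asks for a spanning tree minimizing $\sum_{u,v}r_{uv}\,d_T(u,v)$, where the $r_{uv}$ are given requirements and $d_T$ is distance in the tree. Give each Markov edge requirement one. In the satisfiable case the routes are link-disjoint, so the optimum is less than $n$. In the unsatisfiable case the objective is at least $\sum_e|\mathbf S_e|$ under the child placement. Hence *optimum communication spanning trees are NP-hard to approximate within $\gamma\log n$, even with unit lengths and 0/1 requirements.* This argument does not cover the metric variant, in which the tree may join any two nodes.

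### 3.4 Connected models

The Markov graphs above are disconnected. The polynomial lower bounds for general networks survive for connected models, if we give up the two-hop condition.

**Proposition 4.** *For every $\varepsilon>0$, it is NP-hard to distinguish instances that admit width at most $n^\varepsilon$ from those in which every spanning tree has a separator of size at least $n^{1-\varepsilon}$. This holds with unit link costs and the child placement, when the Markov graph is a tree on all $n$ nodes.*

*Proof.* Fix an integer $d>2/\varepsilon$, and let constants depend on $d$. Let $B$ have vertices $0,\dots,\Lambda^d-1$ and all edges $\{i,i+\Lambda^a\}$ with $0\le a<d$. In each gadget, let $u$ be the smaller hub. Then $n=\Theta(\Lambda^{d+1})$.

Add a Markov edge between each pair of consecutive hubs. List the free nodes, sorted first by $a$, then by their position within the gadget, and then by $i$. Join consecutive entries of this list by Markov edges, and join the first entry to hub $0$. The Markov graph is now a tree.

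Suppose that $\Phi$ is unsatisfiable. The proof of Proposition 2(b) is unaffected by the added edges. Since $B$ has bounded degree and contains the $d$-dimensional grid of side $\Lambda$, the centroid argument gives a separator of size $\Omega(\Lambda^{d-1})$.

Suppose that $\Phi$ is satisfiable. In every gadget, extend the paths selected in Proposition 2(a) to a spanning forest with two components, in the same way each time. Call a hub together with its attached components a **cell**. Adding the link $a_0z_0$ in each gadget $\{i,i+1\}$ gives a spanning tree in which the cells form a path.

Corresponding free nodes of consecutive gadgets lie in consecutive cells. So all but at most $d\Lambda$ Markov edges have their ends in the same cell or in consecutive cells. Only $O(\Lambda)$ Markov edges have an end in any given cell. Each node therefore lies on $O(\Lambda)$ routes, and the width is $O(\Lambda)$.

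The two bounds are $\Omega(n^{1-2/(d+1)})$ and $O(n^{1/(d+1)})$, as required. ∎

## 4 What can be achieved

### 4.1 Low-stretch trees

We use the theorem of Abraham and Neiman [6] in its weighted form. Given weights $\mu_e\ge0$ on the links, one can find in polynomial time a spanning tree $T$ with

$$
\sum_e\mu_e\,d_T(e)\le\alpha\sum_e\mu_e\ell_e,
\qquad \alpha=O(\log n\log\log n).
$$

Here $d_T(e)$ is the total link cost of the route between the ends of $e$.

**Proposition 5.** *For any instance and placement, one can find in polynomial time a spanning tree whose $\operatorname{cost}_p$ is within a factor $2\alpha n^{p-1}$ of optimal for every $p\ge1$.*

*Proof.* For each variable, compute a 2-approximate Steiner tree on the nodes that hold it. Let $\mu_e$ count the Steiner trees that use $e$. The $\operatorname{cost}_1$ of a spanning tree is the total cost of its carrying subtrees, so $\sum_e\mu_e\ell_e\le2\,\mathrm{OPT}_1$.

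Let $T$ be the tree given by the theorem. Replacing each Steiner link by its route in $T$ connects the holders of every variable, so $\operatorname{cost}_1(T)\le2\alpha\,\mathrm{OPT}_1$. Separator sizes are integers between $0$ and $n$. Hence $\operatorname{cost}_p(T)\le n^{p-1}\operatorname{cost}_1(T)$ and $\mathrm{OPT}_1\le\mathrm{OPT}_p$. ∎

### 4.2 Trees built by elimination

Let $H$ be a spanning subgraph of the network. For each component $K$ of $H$, choose a node $v\in K$ and write $K_v=K$. Recursively build trees on the components of $H[K]-v$, and join each to $v$ by one link of $H$. Extend the resulting forest to a spanning tree $T$ of the network.

Every $K_v$ spans a subtree of $T$. Every edge of $H$ has an end $v$, the one chosen first, such that both ends lie in $K_v$. Let $A_i=\{v:i\in K_v\}$, and call $\max_i|A_i|$ the **height**.

The standard way to keep the height small is to choose the nodes of a balanced separating set first [15]. If $H$ has treewidth $w$, each of its subgraphs has a set of at most $w+1$ nodes whose removal leaves components of at most half its size. This gives height at most $(w+1)(1+\log_2n)$.

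**Proposition 6.** *For a geometric network and any placement, the optimal width can be approximated within $O(\sqrt n)$ in polynomial time.*

*Proof.* Let $H$ be the whole network. Any $t$ nodes occupy at most $t$ points of the planar lattice. The weighted planar separator theorem [16] finds $O(\sqrt t)$ points whose removal leaves components of at most $2t/3$ nodes. Each point contains a bounded number of nodes, so we obtain height $O(\sqrt n)$.

Let $T^*$ be an optimal tree, with cliques $\mathbf C_v^*$. It suffices to show that $\mathbf C_i\subseteq\bigcup_{v\in A_i}\mathbf C_v^*$. A variable held by $i$ lies in $\mathbf C_i^*$, and $i\in A_i$.

Any other variable of $\mathbf C_i$ has holders in two components of $T-i$. The path between them in $T^*$ contains a link whose route in $T$ meets $i$. This route lies in $K_v$ for one end $v$ of the link. So $v\in A_i$, and the variable belongs to $\mathbf C_v^*$. ∎

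### 4.3 One-hop instances

The next result settles Property 1. It also shows that "two-hop" cannot be replaced by "one-hop" in Proposition 3.

**Proposition 7.**

*(a) Every one-hop instance whose Markov graph has treewidth $w$ has a placement and a spanning tree of width at most $(w+1)(1+\log_2n)$.*

*(b) For every $q\ge1$ and infinitely many $n$, there is an instance whose network equals its Markov graph and has treewidth less than $3q$, such that every placement and every spanning tree have width $\Omega(q\log n)$. The implied constant is absolute.*

*Proof.* (a) Apply §4.2 with $H$ equal to the Markov graph. The nodes of a factor are pairwise adjacent, so their sets $K_v$ are nested. Place the factor at the node with the smallest set. All holders of $X_v$ then lie in the subtree $K_v$. Hence $\mathbf C_i$ contains only variables of nodes in $A_i$.

(b) Fix an integer $R\ge\max(1,\log_2q)$, and let $W=qR$. We define graphs $D_0,\dots,D_R$, whose vertices we call **sites**. Each graph has an entrance and an exit.

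The graph $D_0$ is a single site, which serves as both. The graph $D_r$ consists of two copies of $D_{r-1}$ and two paths of $W$ sites, called the entry and exit **corridors**. The entry corridor starts at the entrance of $D_r$, and its last site is adjacent to the entrances of both copies. The first site of the exit corridor is adjacent to the exits of both copies, and its last site is the exit of $D_r$.

Replace each site of $D_R$ by $q$ nodes, and join two nodes when their sites are equal or adjacent. Since $D_R$ is series-parallel, the result has treewidth at most $3q-1$. It has $n\le q2^R(2W+1)$ nodes, so $R=\Omega(\log n)$.

Suppose that a spanning tree $T$ has width less than $W$. We prove the following claim by induction on $r$.

> If a path $P$ of $T$ runs inside a copy of $D_r$ from its entrance to its exit, then some node of $P$ carries at least $qr$ variables of that copy.

The case $r=0$ is trivial. For $r>0$, take the last node of $P$ in the entry corridor and the first later node in the exit corridor. The part of $P$ strictly between them crosses one copy $D'$ of $D_{r-1}$ from entrance to exit. By induction, some node $i$ on this part carries $q(r-1)$ variables of $D'$.

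The path $P$ visits all $W$ sites of the entry corridor before $i$, and all $W$ sites of the exit corridor after $i$. Since $|\mathbf C_i|<W$, it has a node $u$ in the entry corridor before $i$, and a node $v$ in the exit corridor after $i$, whose variables are not in $\mathbf C_i$. These nodes lie in different components of $T-i$.

There are $q$ internally disjoint Markov paths from $u$ to $v$ through the corridors and the other copy of $D_{r-1}$. By (F2), each has an interior variable in $\mathbf C_i$. These $q$ variables lie outside $D'$, which proves the claim.

Applying the claim with $r=R$ gives a clique of size at least $W$, a contradiction. ∎

## 5 Edge swaps

An **edge swap** adds a link $f$ to a spanning tree and removes a link $e$ on the route between the ends of $f$. We now show that swaps can fail on instances where a good tree is easy to find.

**Proposition 8.** *For infinitely many $n$, there is a one-hop instance with link costs $1$ and $2$ and a connected Markov graph of treewidth two, together with a placement and a spanning tree $T$, such that:*

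*(a) $T$ is the unique spanning tree of minimum total link cost;*

*(b) $\Omega(n/\log^2n)$ separators of $T$ have size $\Omega(n/\log^2n)$, while another spanning tree has separators of size at most two;*

*(c) every edge swap strictly increases $\operatorname{cost}_\varphi(T)$, for every convex nondecreasing $\varphi$ that is positive on positive arguments.*

Thus $T$ is the natural starting point for an optimizer initialized by link quality, and the optimizer never leaves it. Its $\operatorname{cost}_p$ exceeds the optimum by a factor $\Omega(n^p/\log^{2p+2}n)$. No tree can be much worse, since every separator in such an instance has between $1$ and $n$ variables.

### 5.1 The instance

Let $L\ge2$, $b=2L+1$ and $\lambda=b-2$. A **position** is a string in $\{1,\dots,b\}^L$. A **block of level $j$** is a set of $b^j$ positions that agree in coordinates $j+1,\dots,L$. Create a node for every block. For $j<L$, join each block of level $j$ to the block of level $j+1$ containing it by a path of $\lambda^j$ links, called a **spoke of level $j$**. The spokes form a tree, the **trunk**, rooted at the block of level $L$.

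Consider the Hamming graph, which joins positions that differ in exactly one coordinate. For each of its edges $xx'$, attach one new leaf to $x$ and another to $x'$. Join these two leaves by a **long link**.

The Hamming graph is connected and has even degree $L(b-1)$, so it has an Euler circuit. Whenever the circuit enters a position by one edge and leaves by another, join the two corresponding leaves at that position by a **short link**. The long and short links alternate around a single **ring** through all the leaves.

The tree $T$ consists of the trunk and the leaf attachments. Its links have cost $1$, and the ring links have cost $2$. This gives (a).

The Markov graph consists of the trunk, the ring, and one leaf attachment. Orient the ring and place the factor of each ring link at its head. Place every other factor at its lower endpoint in $T$.

The **load** of a tree link is the number of ring links routed over it. Each leaf variable is held by exactly the two ends of one ring link, so the load counts the leaf variables in the separator. In $T$, a leaf attachment has load $2$, and a link on a spoke of level $j$ has load

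$$
K_j=(L-j)(b-1)b^j.
$$

A link of $T$ also carries one trunk variable if it is a Markov edge, and none otherwise. Both ends of the link hold that variable, so the link keeps it as long as it stays in the tree.

We have $b^L\le n\le Lb^{L+1}$, and therefore $b^L=\Omega(n/\log^2n)$. The spokes of level $L-1$ contain

$$
b\lambda^{L-1}\ge b^L(1-1/L)^{L-1}\ge b^L/3
$$

links, each of load at least $b^L/2$. In contrast, deleting one ring link from the Markov graph leaves a spanning tree whose separators have size at most two. This proves (b).

### 5.2 No swap helps

*Proof of (c).* Add a ring link $f$ and remove a link $e$ on its route. The link $f$ inherits the nonempty separator of $e$ at twice the link cost, which is a strict increase. Links off the route keep their separators. It suffices to show that the total cost of the other links on the route does not decrease.

For such a link $g$, let $\operatorname{both}(e,g)$ count the ring links routed over both $e$ and $g$ in $T$. After the swap, $g$ cuts off the middle component of $T-e-g$. Its load therefore changes by

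$$
\operatorname{load}(e)-2\operatorname{both}(e,g).\tag{1}
$$

Suppose first that $e$ is a leaf attachment. It is used by one long link and one short link, whose routes share nothing but $e$. One of them is $f$. Thus $\operatorname{both}(e,g)=1$, and no load changes.

Now suppose that $e$ lies on a spoke of level $j$. Put $K=K_j$ and $u=b^j$, so that $K\ge(b-1)u\ge4u$. The link $f$ is long. It joins leaves at positions $x$, below $e$, and $x'$, which differ in some coordinate $t>j$.

The route of $f$ contains two leaf attachments, whose loads rise by $K-2$. For each $i<t$, it also contains a **near** spoke of level $i$ above $x$ and a **far** spoke of level $i$ above $x'$. Counting Hamming edges gives the following values of $\operatorname{both}(e,g)$.

| Level of $g$ | Near spoke | Far spoke |
|---|---|---|
| $i<j$ | $Kb^{i-j}$ | $b^i$ |
| $j\le i<t$ | $(L-i)(b-1)u$ | $u$ |

Let $\psi(y)=\varphi(y+1)-\varphi(1)$. This function is convex and nondecreasing, with $\psi(0)=0$. Since a surviving spoke link keeps its trunk variable, its cost changes by at least the change in $\psi(\text{load})$. At each level, pair the near links with the far links. The two links in a pair start with equal loads.

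*Levels $i>j$.* By (1), the total load of a pair changes by $2\big((i-j)(b-1)-1\big)u>0$. By convexity and monotonicity, the cost of the pair does not decrease.

*Level $j$.* The near loads fall from $K$ to $0$, and the far loads rise from $K$ to $2K-2u$. Convexity gives

$$
\psi(2K-2u)-\psi(K)\ge\psi(K)-\psi(2u),
$$

so a pair saves at most $\psi(2u)$. The link $e$ has already been accounted for, and its partner saves nothing. The total saving is at most $(\lambda^j-1)\psi(2u)$, which is zero if $j=0$.

*Levels $i<j$.* All loads increase. At level $j-1$, the increases in a pair are

$$
K-\frac{2K}{b}\ge\Big(b-3+\frac2b\Big)u
\qquad\text{and}\qquad
K-\frac{2u}{b}\ge\Big(b-1-\frac2b\Big)u.
$$

Each is at least $2u$, and their sum is at least $2\lambda u$. By convexity, raising a load by $\delta\ge2u$ costs at least $\psi(\delta)\ge\frac{\delta}{2u}\psi(2u)$. Each of the $\lambda^{j-1}$ pairs therefore costs at least $\lambda\psi(2u)$ more than before. The total increase of $\lambda^j\psi(2u)$ covers the saving at level $j$. ∎

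**Example 1 (average stretch).** Give every link of this network unit length. The total load is then the total stretch of the ring links. The calculation above with $\psi(y)=y$ shows that no swap reduces it, and the links of $T$ already have the least possible stretch. So an unweighted graph with fewer than $2n$ edges can have a spanning tree of average stretch $\Omega(n/\log^4n)$ that no swap improves. The optimum is always $O(\log n\log\log n)$ [6]. □

## 6 Conclusions

Requiring a junction tree to be a spanning tree of the communication network makes its optimization much harder than the centralized problem. Unless P = NP, no efficient replacement for the optimizer of [1] can guarantee a constant factor on general instances, even when the model is a forest and cliques of size two are possible. For width, locality matters sharply: one-hop instances admit width $O(w\log n)$, while two-hop instances can force nearly linear width. In the worst case, trees built by elimination or by low-stretch embedding are far better than those at which edge swapping can stop.

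These are worst-case results, and they do not contradict the good behavior observed in [1]. Our approximation bounds leave a factor of $O(\log\log n)$ for linear cost and $n^\varepsilon$ for the other objectives. We have not determined the approximability of linear cost on one-hop instances.
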